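# Approximating Stochastic Shortest Path on Succinct MDPs in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic shortest path (SSP) problem for succinct Markov decision processes (MDPs) in which the loop guard is a polytope with $m$ inequalities and each of $k$ choices adds a small random vector to the variables. Suppose that the noise of different choices agrees up to a constant factor. For any number of variables, we compute in polynomial time an upper bound on the best reward obtainable in expected time $T$, where $T$ is written in binary. We also compute a scheduler that earns this bound once the guard is enlarged by a factor $O(\log(mkT)\log(mk\log T))$. The factor is nearly optimal: computing such a bound with factor $(\log mkT)^{1-\varepsilon}$ is NP-hard. Without the condition on the noise, even the factor $2^{(\log mkT)^{1-\varepsilon}}$ is impossible unless NP has quasi-polynomial-time algorithms.

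## 1 Introduction

*Succinct MDPs.* Chatterjee, Fu, Goharshady and Okati [9] describe an MDP by a while loop with nondeterministic linear updates. They bound its expected total reward by linear potential functions. Their aim is to obtain tight bounds in time polynomial in the program, however large its state space is.

*Curse of dimensionality.* In every case study of [9], the guard is one inequality and the updates are additive. Only the slack of that inequality matters, so these problems are one-dimensional. With many inequalities, the scheduler has to divide its limited steering among them, and dynamic programming takes time exponential in the number of variables. Linear and even quadratic potential functions may then give no finite bound at all (Section 5). We ask whether a polynomial-time method can be provably close to optimal in this setting.

*Our contributions.* We measure closeness by the factor $\lambda$ by which the guard must be enlarged.

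1. We introduce *plans*, the feasible points of small second-order cone programs. Every scheduler yields a plan of at least its own value (Theorem 1). Every plan yields a simple scheduler for an enlarged guard (Theorem 2).
2. This gives a polynomial-time algorithm with $\lambda=O(\log(mkT)\log(mk\log T))$ when the choices have comparable noise (Theorem 3). The number of variables does not appear in $\lambda$.
3. We show that $\lambda$ is nearly optimal (Theorem 4) and that the condition on the noise cannot be dropped (Theorem 5).

*Comparison with template approaches.* Template methods give sound bounds, whose quality is known only after the computation. The guarantee here holds in advance, against all history-dependent schedulers. Our guards may have many inequalities, but our assignments are more restricted than the general syntax of [9].

## 2 Definitions and Examples

### 2.1 Succinct MDPs with Polytope Guards

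We consider programs over $x\in\mathbb R^d$ of the form

$$\textbf{while } x\in P\textbf{ do }\ x:=x+\xi_1\ \square\ \cdots\ \square\ x:=x+\xi_k\ \textbf{ od}.$$

The guard $P=\{x: s_i(x)\ge0,\ 1\le i\le m\}$ is a bounded full-dimensional polytope with *slacks* $s_i(x)=b_i-a_i\cdot x$. We scale the slacks so that $\max_P s_i=1$. Choice $\ell$ adds a fresh sample of the random vector $\xi_\ell$, which has mean $\mu_\ell$, and earns a reward $\rho_\ell\ge0$.

Throughout, we assume that the domain is large compared with one step:

$$|a_i\cdot\xi_\ell|\le\eta:=\frac1{4mk}\quad\text{almost surely, for all } i,\ell. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Balanced noise).** The MDP is *$\kappa$-balanced* if $\xi_\ell=\mu_\ell+Bw^{(\ell)}$ for one matrix $B$, where each $w^{(\ell)}$ has mean zero, has covariance $C_\ell\succeq I$, and satisfies
$$\mathbb E\exp(v\cdot w^{(\ell)})\le\exp(\kappa|v|^2/2)\quad\text{for all }v.$$

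The input consists of the rational data $a_i,b_i,\mu_\ell,\rho_\ell,B,\kappa$. As in [9], a scheduler sees all past sampled values. It may also randomize.

### 2.2 Stochastic Shortest Path

A *strategy* consists of a starting point in $P$, a scheduler, and a stopping time $\tau\ge1$ that is no later than termination. Its reward is the expected total reward of the first $\tau$ iterations.

Let $\mathrm{val}_T(P)$ be the supremum of the reward over strategies with $\mathbb E\tau\le T$, and let $\mathrm{val}(P)=\sup_T\mathrm{val}_T(P)$. By monotone convergence, $\mathrm{val}(P)$ is the sup-value over all schedulers and starting points. It equals $\mathrm{val}_T(P)$ if all expected termination times are at most $T$. For unit rewards, randomized stopping gives $\mathrm{val}_T(P)=\min(T,\mathrm{val}(P))$.

**Definition 2.** A *$\lambda$-tight bound* for horizon $T$ is a number $Q$ with
$$\mathrm{val}_T(P)\le Q\le \mathrm{val}(\lambda P).$$
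The program with guard $\lambda P$ has the same updates and rewards.

### 2.3 Illustrative Examples

**Example 1 (Robots in the wind).** Many robots must stay in a room and keep formation, which bounds their coordinates and the differences between them. In each iteration one robot can be ordered to move. The wind then adds $Br$, where $r$ is a vector of independent fair signs and $B$ is arbitrary. This MDP is $1$-balanced.

**Example 2 (Choice-dependent noise).** Suppose that choice $\ell$ adds $\mu_\ell+B_\ell r$, and that $BB^{\mathsf T}\preceq B_\ell B_\ell^{\mathsf T}\preceq\kappa BB^{\mathsf T}$ for an injective $B$. The MDP is $\kappa$-balanced, with $w^{(\ell)}=B^{+}B_\ell r$ and $B^+$ the pseudoinverse.

## 3 Theoretical Results

Fix a $\kappa$-balanced MDP. The following object takes the place of a potential function.

**Definition 3 (Plans).** A *$\theta$-plan of depth $J$* consists of a point $y$, a probability vector $(p_\ell)$, and vectors $u_{\ell j}$ for $0\le j\le J$ with $u_{\ell0}=0$ and $\sum_\ell u_{\ell j}=0$. With
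$$\Phi_j=B+\sum_\ell\mu_\ell u_{\ell j}^{\mathsf T},$$
it must satisfy, for all $i$ and $\ell$:

- **(P1)** $1/m\le\theta s_i(y)$;
- **(P2)** $2^J\,|a_i\cdot\sum_\ell p_\ell\mu_\ell|\le\theta s_i(y)$;
- **(P3)** $\big(\sum_j2^{-j}|u_{\ell j}|^2\big)^{1/2}\le\theta p_\ell$;
- **(P4)** $\big(\sum_j2^{j}|\Phi_j^{\mathsf T}a_i|^2\big)^{1/2}\le\theta s_i(y)$.

Its *value* is $2^J\sum_\ell p_\ell\rho_\ell$.

Informally, the plan stays near $y$ for $2^J$ iterations and uses choice $\ell$ with frequency $p_\ell$. About $2^j$ iterations after a noise vector $w$ occurs, the plan has answered it with $u_{\ell j}\cdot w$ extra uses of $\ell$. This leaves the displacement $\Phi_jw$. Condition (P3) limits how much the frequencies fluctuate. Conditions (P2) and (P4) limit how much the position moves.

We use three elementary facts. Part (c) is a form of the level-one inequality of Fourier analysis [16].

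**Lemma 1.**

(a) Let $z_t$ be random vectors with $\mathbb E[e^{v\cdot z_t}\mid\text{past}]\le e^{\kappa|v|^2/2}$ for all $v$. If $c_t$ are deterministic and $\sum_t|c_t|^2\le\sigma^2$, then
$$\mathbb P\Big(\Big|\sum_t c_t\cdot z_t\Big|>\gamma\sigma\Big)\le2e^{-\gamma^2/(2\kappa)}.$$

(b) Let $I_j$ be intervals of integers with $|I_j|=K2^j$, and let $c_t=\sum_{j:\,t\in I_j}v_j/\sqrt{|I_j|}$. Then $\sum_t|c_t|^2\le6\sum_j|v_j|^2$.

(c) Let $Z\ge0$ satisfy $\mathbb P(Z>z)\le Me^{-z^2/(2\nu)}$. Let $0\le g\le\Lambda\varphi$ and $\mathbb Eg\le\varphi$, where $M\Lambda\ge2$. Then $\mathbb E[gZ]\le3\varphi\sqrt{\nu\ln(M\Lambda)}$.

*Proof.* Part (a) is the Chernoff bound. For (b), expanding the square gives at most $\sum_{j,j'}2^{-|j-j'|/2}|v_j||v_{j'}|$, and $\sum_{h\in\mathbb Z}2^{-|h|/2}<6$. For (c), put $z_0=\sqrt{2\nu\ln(M\Lambda)}$. Then
$$\mathbb E[gZ]\le\varphi z_0+\Lambda\varphi\,\mathbb E(Z-z_0)^+\le\varphi z_0+\varphi\sqrt{\pi\nu/2}.\qquad\square$$

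### 3.1 Upper Bounds

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\theta\ge C\sqrt{\kappa\ln(\kappa mk\log_2 4T)}$. For every strategy with $\mathbb E\tau\le T$, there is a $\theta$-plan of depth at most $\lceil\log_2T\rceil$ whose value is at least the reward of the strategy.

*Proof sketch.* We repeat the strategy forever and correlate its choices with the noise at each dyadic time scale. Because the dynamics are additive, these correlations satisfy the linear equations of a plan. Because frequencies and slacks are nonnegative, Lemma 1(c) bounds the correlations in terms of the means. A rare choice used in bursts would make that bound too weak. We therefore discard the bursts first, by a Calderón–Zygmund stopping argument [8].

*Proof.* Choose $H=2^J$ with $\mathbb E\tau\le H<2\mathbb E\tau$. Let $x^{\rm in}$ be the starting point and $x^{\rm out}$ the expected position at time $\tau$.

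**Step 1: a stationary process.** Restart the strategy from $x^{\rm in}$ whenever it stops. This gives a Markov chain on unfinished histories. The expected occupation measure of one run, divided by $\mathbb E\tau$, is an invariant distribution, and we start the chain from it.

Let $x_t\in P$, $\ell_t$ and $w_t$ be the position, choice and noise at time $t$. Then
$$x_t'=x_t+\mu_{\ell_t}+Bw_t,\qquad x_{t+1}=x'_t+\Delta_t,\qquad \Delta_t=\chi_t\,(x^{\rm in}-x'_t),$$
where $\chi_t$ is the indicator that the current run stops in this iteration.

Put $p_\ell=\mathbb P(\ell_t=\ell)$. The reward of the strategy is $\mathbb E\tau\sum_\ell p_\ell\rho_\ell\le H\sum_\ell p_\ell\rho_\ell$, as required. Stationarity gives
$$\sum_\ell p_\ell\mu_\ell=-\mathbb E\Delta_t=\frac{x^{\rm out}-x^{\rm in}}{\mathbb E\tau}. \tag{2}$$

Let $\mathcal F$ be the family of the following $k+2m$ stationary sequences:
$$f^\ell_t=\mathbf 1[\ell_t=\ell],\qquad f^{i,\rm in}_t=\chi_t\,(s_i(x^{\rm in})+\eta),\qquad f^{i,\rm out}_t=\chi_t\,(s_i(x'_t)+\eta).$$
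They are nonnegative by (1), and $a_i\cdot\Delta_t=f_t^{i,\rm out}-f_t^{i,\rm in}$.

**Step 2: the point $y$.** Averaging one maximizer of each slack gives a point $c\in P$ with $s_i(c)\ge1/m$ for all $i$. Put $y=\frac14(\mathbb Ex_t+x^{\rm in}+x^{\rm out}+c)$. Since $2\eta\le1/(2m)$,
$$4s_i(y)\ \ge\ \mathbb Es_i(x_t)+\mathbb E\tau\,\big(\mathbb Ef^{i,\rm in}+\mathbb Ef^{i,\rm out}\big)+\frac1{2m}. \tag{3}$$
All terms on the right are nonnegative. Together with (2), this proves (P1) and (P2) for $\theta\ge8$.

**Step 3: correlations with the noise.** Put $\tilde w_t=C_{\ell_t}^{-1}w_t$. Both $w_t$ and $\tilde w_t$ are martingale differences that satisfy the hypothesis of Lemma 1(a). For an interval $A$, let $W(A)$ and $\tilde W(A)$ be their sums over $A$. Then
$$\mathbb E[W(A)\tilde W(A)^{\mathsf T}]=|A|\,I,\qquad \mathbb E[\tilde W(A)\tilde W(A)^{\mathsf T}]\preceq|A|\,I. \tag{4}$$

Set
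$$\epsilon=\frac1{256\,\kappa^2m^2(J+1)},\qquad\Lambda=\frac{(k+2m)(J+1)}{\epsilon}.$$
A *block* is a dyadic subinterval of $[0,H)$. Write $f(A)$ for the average of a sequence $f$ over a block $A$. Call $A$ *good* if $f(A')\le\Lambda\,\mathbb Ef$ for every $f\in\mathcal F$ and every block $A'\supseteq A$. Otherwise call it *bad*.

Pick $t_0\in[0,H)$ uniformly and independently of the process. Let $A_j$ be the block of length $2^j$ that contains $t_0$, and let $\mathbf 1_j$ be the indicator that $A_j$ is good. Markov's inequality and a union bound give $\mathbb P(\mathbf 1_j=0)\le\epsilon$.

For $f\in\mathcal F$ define
$$\hat f_j=2^{-j/2}\,\mathbb E\big[\mathbf 1_j\,(f(A_j)-\mathbb Ef)\,\tilde W(A_j)\big].$$
We claim that
$$\Big(\sum_j|\hat f_j|^2\Big)^{1/2}\le\theta_0\,\mathbb Ef,\qquad\text{where }\theta_0=O\big(\sqrt{\kappa\ln\Lambda}\big). \tag{5}$$

To prove this, define a sequence $g$. If $[0,H)$ is bad, let $g=0$. Otherwise let $g$ equal $f(A)$ on each maximal bad block $A$, and equal $f$ elsewhere. The parent of a maximal bad block is then good, so $0\le g\le2\Lambda\,\mathbb Ef$. Moreover, $g$ and $f$ have the same average on every good block, and $\mathbb Eg_{t_0}\le\mathbb Ef$.

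Take vectors $v_j$ with $\sum_j|v_j|^2=1$. Given the process and $A_j$, the time $t_0$ is uniform on $A_j$. Hence
$$\sum_jv_j\cdot\hat f_j=\mathbb E\Big[(g_{t_0}-\mathbb Ef)\sum_j\mathbf 1_j\,2^{-j/2}\,v_j\cdot\tilde W(A_j)\Big].$$
The indicators $\mathbf 1_j$ are nondecreasing in $j$. So the right side is at most $\mathbb E[(g_{t_0}+\mathbb Ef)Z]$, where
$$Z=\max_{j_0}\Big|\sum_{j\ge j_0}2^{-j/2}\,v_j\cdot\tilde W(A_j)\Big|.$$
Conditioning on $t_0$ and applying Lemma 1(a,b) gives $\mathbb P(Z>z)\le2(J+1)e^{-z^2/(12\kappa)}$. Lemma 1(c), with $\varphi=2\mathbb Ef$ and $2\Lambda$ in place of $\Lambda$, now proves (5).

**Step 4: the vectors $u_{\ell j}$.** Let $G_j=2^{-j}\,\mathbb E[\mathbf 1_jW(A_j)\tilde W(A_j)^{\mathsf T}]$. For a unit vector $v$, integrating the tail bound of Lemma 1(a) shows that $2^{-j/2}v\cdot W(A_j)$ has $L^4$ norm at most $2\sqrt\kappa$. By (4) and Hölder's inequality,
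$$\|I-G_j\|\le2\sqrt\kappa\,\epsilon^{1/4}\le\tfrac12 .$$
Thus $\|G_j^{-1}\|\le2$. For $j\ge1$ define
$$u_{\ell j}=2^{j/2}\,(G_j^{-1})^{\mathsf T}\hat f^\ell_j .$$
Since $\sum_\ell f^\ell=1$, we have $\sum_\ell u_{\ell j}=0$. By (5), condition (P3) holds for $\theta\ge2\theta_0$.

**Step 5: condition (P4).** Write $A_j=[t_j^-,t_j^+)$. Summing the dynamics over $A_j$ and using (2) gives
$$BW(A_j)+2^j\sum_\ell\mu_\ell\big(f^\ell(A_j)-p_\ell\big)=x_{t_j^+}-x_{t_j^-}-\sum_{t\in A_j}(\Delta_t-\mathbb E\Delta_t).$$
Multiply on the right by $2^{-j}\mathbf 1_j\tilde W(A_j)^{\mathsf T}G_j^{-1}$ and take expectations. For $j\ge1$, the left side becomes $\Phi_j$. Therefore
$$2^{j/2}|\Phi_j^{\mathsf T}a_i|\le2|\alpha_j|+2H\big(|\hat f_j^{i,\rm in}|+|\hat f_j^{i,\rm out}|\big), \tag{6}$$
where
$$\alpha_j=2^{-j/2}\,\mathbb E\big[\mathbf 1_j\big(s_i(x_{t_j^+})-s_i(x_{t_j^-})\big)\tilde W(A_j)\big].$$
By (3) and (5), the second term of (6) has $\ell_2$ norm over $j$ at most $16\theta_0s_i(y)$.

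It remains to bound the $\alpha_j$. Slacks on $P$ lie in $[0,1]$. So by (4) and Cauchy–Schwarz, deleting $\mathbf 1_j$ changes $\alpha_j$ by at most $\sqrt\epsilon$. These changes have $\ell_2$ norm at most $1/(16m)\le s_i(y)$.

After the deletion, the term with $x_{t_j^-}$ vanishes by the martingale property. By stationarity, what is left is
$$\alpha'_j=2^{-j/2}\,\mathbb E\big[s_i(x_H)\,\tilde W([H-2^j,H))\big].$$
Pair these vectors with any $v_j$ satisfying $\sum_j|v_j|^2=1$. Apply Lemma 1 with $g=s_i(x_H)$ and $\varphi=4s_i(y)$. By (3), $\mathbb Eg\le\varphi$ and $g\le2m\varphi$. This gives
$$\Big(\sum_j|\alpha_j'|^2\Big)^{1/2}=O\big(\sqrt{\kappa\ln 4m}\big)\,s_i(y).$$

Finally, for $j=0$ we have $|B^{\mathsf T}a_i|^2\le\mathrm{Var}(a_i\cdot\xi_1)\le\eta^2\le4s_i(y)^2$. So (P4) holds once $\theta$ is a large enough constant multiple of $\sqrt{\kappa\ln\Lambda}$. Since $\ln\Lambda=O(\ln(\kappa mk\log_24T))$, the theorem follows. $\square$

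### 3.2 Lower Bounds

By (P3), the frequencies of a plan may fluctuate by more than their means, so the plan cannot be executed as it stands. We slow all its reactions down by a factor $K$. This divides the fluctuations of the frequencies by $\sqrt K$ and multiplies those of the position by $\sqrt K$.

**Theorem 2.** Take a $\theta$-plan of depth $J$ and value $V$, where $\theta$ is a positive integer. Let $0<\delta<1$, and put
$$N=8\cdot2^J,\qquad\gamma=\Big\lceil\sqrt{2\kappa\ln(2(m+k)N/\delta)}\,\Big\rceil,\qquad\lambda=30\,\theta^2\gamma^2.$$
There is a deterministic scheduler that, started at $\lambda y$, with probability at least $1-\delta$ stays in $\lambda P$ for $N+k$ iterations and earns at least $4V$.

*Proof.* Put $K=100\,\theta^2\gamma^2$. For $1\le j\le J$, let $n_j=K2^j$ and $v_{\ell j}=u_{\ell j}-u_{\ell,j-1}$. Cut time into consecutive *level-$j$ periods* of length $n_j$. Let $W_j(t)$ be the sum of the noise over the level-$j$ period before the one containing $t$, and let it be $0$ during the first period. Define target frequencies
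$$q_\ell(t)=p_\ell+\sum_{j=1}^J\frac{v_{\ell j}\cdot W_j(t)}{n_j}.$$
They sum to $1$ over $\ell$.

Let $D_\ell(t)$ be $\sum_{t'<t}q_\ell(t')$ minus the number of uses of $\ell$ before time $t$. At each time $t<N$, the scheduler picks an $\ell$ that maximizes $D_\ell(t)+q_\ell(t)$. It then uses a choice of largest reward $k$ times. In the analysis we let the process run regardless of the guard.

*Frequencies.* By (P3), $\sum_j2^{-j}|v_{\ell j}|^2\le4\theta^2p_\ell^2$. The difference $q_\ell(t)-p_\ell$ is a linear form in the noise with deterministic coefficients. By Lemma 1(b), their squared norms sum to at most $24\theta^2p_\ell^2/K$. By Lemma 1(a), except with probability $2e^{-\gamma^2/(2\kappa)}$,
$$q_\ell(t)\ge p_\ell/2. \tag{7}$$

*Position.* For $t\le N$,
$$x_t=\lambda y+t\sum_\ell p_\ell\mu_\ell+\sum_{t'<t}\Psi(t,t')\,w_{t'}-\sum_\ell D_\ell(t)\mu_\ell, \tag{8}$$
where $\Psi(t,t')=B+\sum_{j=1}^Jc_j(\Phi_j-\Phi_{j-1})$. Here $c_j=c_j(t,t')\in[0,1]$ is the fraction that has elapsed, by time $t$, of the level-$j$ period following the one that contains $t'$.

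As $j$ grows, that period starts no earlier and lasts longer. So $c_j$ is nonincreasing in $j$. With $c_0=1$ and $c_{J+1}=0$, we obtain the convex combination
$$\Psi(t,t')=\sum_{j=0}^J(c_j-c_{j+1})\Phi_j .$$
For $j<J$, the weight of $\Phi_j$ vanishes once $t-t'\ge2n_{j+1}=4K2^j$. For $j=J$, there are only $t\le4K2^J$ values of $t'$ in all. By convexity and (P4),
$$\sum_{t'<t}|\Psi(t,t')^{\mathsf T}a_i|^2\le4K\sum_j2^j|\Phi_j^{\mathsf T}a_i|^2\le4K\theta^2s_i(y)^2 .$$
Hence, except with probability $2e^{-\gamma^2/(2\kappa)}$,
$$\Big|a_i\cdot\sum_{t'<t}\Psi(t,t')w_{t'}\Big|\le20\,\theta^2\gamma^2s_i(y). \tag{9}$$

By a union bound, (7) and (9) hold for all $\ell$, $i$ and $t$ with probability at least $1-\delta$. Assume from now on that they do.

*Rounding.* The numbers $D_\ell(t)+q_\ell(t)$ sum to $1$, so the largest is positive. Since all $q_\ell(t)\ge0$, induction gives $D_\ell(t)>-1$. The $D_\ell(t)$ sum to $0$. So their positive parts sum to at most $k$, and $\sum_\ell|D_\ell(t)|\le2k$.

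*Conclusion.* By (P2), the drift term of (8) changes slack $i$ by at most $8\theta s_i(y)$. By (1) and (P1), the rounding term and the last $k$ iterations together change it by at most $3k\eta\le\theta s_i(y)$. With (9), the total change is less than $\lambda s_i(y)$. This is the slack of $\lambda y$ in $\lambda P$, so the guard holds throughout.

By (7), the reward is at least
$$\frac N2\sum_\ell p_\ell\rho_\ell-k\max_\ell\rho_\ell+k\max_\ell\rho_\ell=4V.\qquad\square$$

## 4 Computational Results

### 4.1 The Algorithm

**The Algorithm PlanBound.** The input is a $\kappa$-balanced MDP, an integer $T\ge2$ in binary, and a rational $\delta\in(0,1/2]$.

1. *Parameter.* Choose an integer $\theta$ that satisfies the condition of Theorem 1 and is within a constant factor of the least such integer.
2. *Constraint solving.* For each $J\le\lceil\log_2T\rceil$ that admits a $\theta$-plan, find a $2\theta$-plan of depth $J$ with at least half the value of the best $\theta$-plan of that depth.
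3. *Output.* Let $V$ be the largest value of a plan found. Return $Q=2V$ and the scheduler that Theorem 2 gives for this plan.

**Theorem 3 (Main result).** For a $\kappa$-balanced succinct MDP satisfying (1), PlanBound runs in time polynomial in the input length. It returns a $\lambda$-tight bound $Q$ for horizon $T$, where
$$\lambda=O\Big(\kappa^2\,\log\frac{mkT}{\delta}\,\log(\kappa mk\log 4T)\Big).$$
It also returns a starting point and a scheduler that earn at least $2Q$ in $\lambda P$ with probability at least $1-\delta$. The scheduler needs at most $16T+k$ iterations, and polynomially many arithmetic operations in each.

*Proof.* Theorem 1 gives $\mathrm{val}_T(P)\le2V=Q$. By Theorem 2, the scheduler earns $4V=2Q$ with probability at least $1-\delta\ge1/2$. Rewards are nonnegative, so $Q\le\mathrm{val}(\lambda P)$. Besides a clock, the scheduler stores only the numbers $D_\ell$ and two noise sums per level.

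It remains to implement Step 2. For fixed $J$, the $2\theta$-plans form a convex set of radius $2^{\mathrm{poly}}$, defined by linear and second-order cone constraints.

Take an optimal $\theta$-plan and replace each $p_\ell$ by $(1-\zeta)p_\ell+\zeta/k$, where $\zeta=2^{-J-2}$. By (1) and (P1), the result satisfies every inequality of a $2\theta$-plan with margin $2^{-\mathrm{poly}}$. Within the affine space of the equality constraints, a ball of radius $2^{-\mathrm{poly}}$ around it therefore consists of $2\theta$-plans whose frequencies are at least $p_\ell/2$. All of them have at least half the optimal value. The ellipsoid method [12] finds, in polynomial time, a feasible point at least as good as some point of this ball. $\square$

**Remark 1 (Prescribed starting points).** The scheduler uses only the observed noise, so it can be started anywhere. If $P=-P$, then $x+\lambda P-\lambda y\subseteq(2\lambda+1)P$ for every $x\in P$. For symmetric guards, the guarantee thus holds from every starting point in $P$, with factor $2\lambda+1$.

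### 4.2 Hardness

For constant $\kappa$ and $\delta$, and $mk\le(\log T)^{O(1)}$, Theorem 3 gives $\lambda=O(\log T\log\log T)$. The next theorem, whose instances lie in this range, shows that the exponent of $\log T$ is optimal.

**Theorem 4.** Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm computes a $(\log mkT)^{1-\varepsilon}$-tight bound. This holds even for $1$-balanced MDPs that satisfy (1), have unit rewards, and have a cube as guard.

*Proof.* We reduce from Max-Cut. Take a graph with $n$ vertices and edge set $E$, and an integer $1\le c\le|E|$.

Use one variable $x_e$ for each edge $e=uv$. Each iteration samples fair signs $r_v$ and adds $(Br)_e=(r_u-r_v)/2$ to $x_e$. Thus $\|Br\|_1$ is the size of the cut defined by $r$. The scheduler may also add $\pm c$ to one variable, or do nothing.

We have $k=2|E|+1$ and $m=2|E|$. The guard is $\|x\|_\infty\le R$ with $R=2mk(c+1)$, so (1) holds. For an integer constant $b$, put
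$$\lambda=n^b,\qquad h=2\lambda R|E|+1,\qquad T=h2^{nh}+1 .$$

*Suppose that every cut has size at most $c$.* If some $|x_e|\ge c$, move that variable towards $0$. Otherwise do nothing. Starting from $0$, this keeps $\|x\|_1\le c(|E|+1)\le R$ forever. So $\mathrm{val}_T(P)=T$.

*Suppose that some $r^*$ defines a larger cut.* Put $a=Br^*\in\{0,\pm1\}^E$. Whenever $r^*$ is sampled, $a\cdot x$ grows by at least $1$, whatever the scheduler does. On $\lambda P$ we have $|a\cdot x|\le\lambda R|E|$, so $h$ consecutive samples of $r^*$ force termination. Hence $\mathrm{val}(\lambda P)\le h2^{nh}<T$.

A bound that is tight with factor at most $\lambda$ separates the two cases. The number $T$ has polynomially many bits. Also $\log mkT\le\lambda n^{O(1)}$, with an exponent independent of $b$. For large $b$ this gives $\lambda\ge(\log mkT)^{1-\varepsilon}$. $\square$

**Theorem 5.** Fix $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm computes a $2^{(\log mkT)^{1-\varepsilon}}$-tight bound for all MDPs satisfying (1). This holds even when rewards are $1$ and each choice adds a fair sign to one variable.

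*Proof.* We use the following consequence of the PCP theorem and parallel repetition [3, 18]. There is a constant $c\in(0,1]$ such that, for every $t$, a 3SAT formula of size $n$ can be turned in time $n^{O(t)}$ into a Label Cover instance. The instance is a simple left-regular bipartite graph with left side $U$, with a map $\pi_{uv}$ from left labels to right labels on each edge. If the formula is satisfiable, some labelling respects every map. Otherwise every labelling respects at most a fraction $\beta=2^{-ct}$ of them.

Use variables $z_{ua}$ and $q_{vb}$ for the vertex–label pairs on the two sides. The guard is
$$z\ge0,\qquad q\ge0,\qquad\sum_bq_{vb}\le2R,\qquad\sum_{a:\,\pi_{uv}(a)=b}z_{ua}\le q_{vb},$$
for all right vertices $v$, edges $uv$ and labels $b$. Each choice adds a fair sign to one $z_{ua}$. Before scaling, each slack has maximum $2R$ and changes by at most $1$ per step. So $R=2^{t+1}mk$ ensures (1). Put $T=|U|R^2$.

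*Suppose that a labelling respects every map.* Start with $z_{ua}=R$ and $q_{vb}=2R$ on its labels, and $0$ elsewhere. Run each of these $z_{ua}$ in turn until it reaches $0$ or $2R$. The guard holds throughout, and each walk takes $R^2$ steps in expectation. So $\mathrm{val}_T(P)=T$.

*Suppose that the formula is unsatisfiable.* Take $(z,q)\in P$. Label each $u$ by a largest entry of $z_u$. Label each $v$ at random, giving $b$ probability at least $q_{vb}/(2R)$. The edge $uv$ is respected with probability at least $\|z_u\|_\infty/(2R)$. Hence $\sum_u\|z_u\|_\infty\le2R\beta|U|$. Since $\|z_u\|_1\le2R$, we get $|z|^2\le4\beta T$.

Every iteration increases $|z|^2$ by $1$ in expectation. By optional stopping, for $\lambda\ge1$,
$$\mathrm{val}(\lambda P)\le\big(2\lambda\sqrt{\beta T}+1\big)^2\le9\lambda^2\beta T .$$
This is less than $T$ when $\lambda\le2^{ct/2}/4$. We have $\log mkT=O(t\log n)$. Taking $t$ to be a large enough power of $\log n$ gives $2^{ct/2}/4\ge2^{(\log mkT)^{1-\varepsilon}}$. $\square$

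**Remark 2.** Theorems 4 and 5 concern the computation of the bound $Q$. They do not exclude a better scheduler whose value cannot be estimated efficiently.

## 5 Case Study: Quadratic Templates

More general templates are proposed as future work in [9]. The following family shows that quadratic templates cannot give Theorem 3.

Let $\mathsf H$ be a $d\times d$ Hadamard matrix with $d$ large, and put $\epsilon=1/(16d^2)$. The guard is $\|\mathsf Hx\|_\infty\le d/\epsilon$. The choices are $x:=x\pm\epsilon e_j+r$, where $r$ is a vector of fair signs. All rewards are $1$. This MDP is $1$-balanced and satisfies (1).

*No quadratic potential function exists.* Put $c=(d+\epsilon^2)/(2\epsilon)$. Draw $x$ uniformly from the points $\pm ce_j\in P$ and steer towards $0$. Both $x$ and its successor $x'$ have mean $0$ and second moment $(c^2/d)I$. So no polynomial $h$ of degree at most $2$ satisfies $h(x)\ge1+\mathbb Eh(x')$ for all points of $P$ and all choices.

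*The value is polynomial even for a much larger guard.* Put $\lambda=\sqrt d/200$ and $R=d/(200\epsilon)$. On $\lambda P$ we have $|x|^2\le dR^2$. So at least $3d/4$ coordinates satisfy $|x_j|\le2R$.

Let $F(x)=\sum_j\sqrt{x_j^2+R^2}$. Each summand is convex and $1$-Lipschitz, with second derivative at least $1/(32R)$ on $[-3R,3R]$. One iteration therefore increases $F$ in expectation by at least $3d/(256R)-\epsilon\ge\epsilon$. Since $F=O(dR)$ up to termination, $\mathrm{val}(\lambda P)=O(d^6)$.

With $T=d^7$ and $\delta=1/2$, PlanBound has factor $O(\log^2d)\le\lambda$. It thus returns $Q=O(d^6)<T$, which certifies $\mathrm{val}(P)\le Q$.

## 6 Related Works

*Probabilistic programs and counters.* The linear templates of [9] were extended to polynomial templates in [19], without an approximation guarantee. For MDPs with counters, [7] and [2] determine growth rates of the termination time, with constants that depend on the system. Kumar and Kleinberg [15] match a linear programming bound for random resource drifts up to an instance-dependent constant, under nondegeneracy assumptions. Dynamic programming for stochastic safety [1] is general, but gridding it is exponential in the dimension. We know of no earlier polynomial-time algorithm for the present problem with a polylogarithmic guarantee in arbitrary dimension.

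*Affine policies.* The scheduler of Theorem 2 is a rounded affine function of past noise. Such policies, and their optimization by convex programming, are well established [5, 11, 13]. Kuhn, Wiesemann and Georghiou [14] estimate their loss instance by instance using a dual relaxation, which is the closest precursor of Theorem 1 that we know. In two-stage robust optimization, affine policies can lose a factor polynomial in the dimension [6]. Theorems 1 and 2 give a polylogarithmic guarantee in our stochastic model, with a program of size polynomial in $\log T$.

*Proof techniques.* Replacing a function of the noise by its linear part is the idea behind $K$-convexity [17]. The level-one inequality [16] and the stopping argument [8] are classical. The polytope in Theorem 5 follows the reductions from two-prover games to quadratic programming in [4, 10].

## 7 Conclusion

For additive succinct MDPs with small steps and balanced noise, the SSP problem can be solved in polynomial time in any dimension, up to a polylogarithmic enlargement of the guard. The dependence of this enlargement on the horizon is nearly optimal, and the balance condition cannot be removed. The results do not cover general linear assignments, negative rewards, or prescribed starting points in asymmetric guards. The best dependence on $\kappa$ is also open.
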